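# Non-Convergence and Timescale Separation in Quantile Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile Q-learning is the tabular form of the QR-DQN algorithm. Its policy-evaluation counterpart is known to converge, but it has been open whether the control algorithm learns a near-optimal policy once it has enough quantiles. This paper gives a negative answer. For every discount factor $\gamma$, we construct a problem with one nonterminal state, two actions and a unique optimal action on which the algorithm cycles forever. The failure occurs from the zero table, for all sufficiently small Robbins–Monro step sizes and all sufficiently large numbers $m$ of quantiles. With high probability, the wrong action is greedy at least one third of the time. With two more states, the greedy policy loses $\gamma/7$ infinitely often, although every reward has mean absolute value at most two. Target tables with a fixed refresh period do not prevent this. We then show that a second timescale does. If the target is frozen for long stretches of step-size time, the value error is asymptotically $O(1/m)$ in every finite problem with bounded rewards. A finite-sample bound is also proved, with no density assumption and a sample size independent of $m$.

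## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return and not only its mean. A widely used approach represents that law by $m$ quantiles and updates them by quantile regression (Dabney et al., 2018). For control, the quantiles of each action are averaged, and the action with the largest average supplies the bootstrap target. We call the tabular algorithm *quantile Q-learning*.

Ordinary Q-learning converges in every finite discounted problem (Watkins and Dayan, 1992; Tsitsiklis, 1994). Categorical Q-learning has a similar guarantee (Rowland et al., 2018). For quantiles, Rowland et al. (2024) prove convergence when the policy is fixed. To our knowledge, neither a guarantee nor a counterexample that survives $m\to\infty$ is known for control. A guarantee would be natural: $m$ quantiles determine the mean of a bounded distribution up to $O(1/m)$, so quantile value iteration is ordinary value iteration with small errors.

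The incremental algorithm behaves differently. Each quantile approaches its target at a rate equal to the local density. After the greedy action changes, different parts of the distribution therefore move at different speeds, and their average can temporarily go the wrong way. We show that this transient can change the greedy action again, and that the process can repeat indefinitely.

Our contributions are as follows.

- We prove that quantile Q-learning can fail to converge on a fixed problem with one nonterminal state, however many quantiles are used (Theorem 1).
- We show that the resulting errors in value and in policy can be comparable to the mean absolute reward (Theorem 2).
- We prove that slow target updates remove the failure, with an almost sure guarantee (Theorem 3) and a finite-sample guarantee (Theorem 4).

Section 2 defines the algorithm, and Section 3 reviews earlier work. Sections 4 and 5 treat one and two timescales, respectively. All proofs are in the appendix.

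## 2 Problem Formulation & Preliminaries

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Taking action $a$ in state $s$ produces a bounded reward and a next state, $(r,s')\sim P(\cdot\mid s,a)$. The next state may be terminal, in which case all values attached to it are zero. We write $V^\pi$ for the value of a policy $\pi$, and $V^*,Q^*$ for the optimal values. The Bellman optimality operator is $\mathcal T$, and $\|\cdot\|$ is the maximum norm.

Let $\tau_i=(2i-1)/(2m)$ for $i=1,\dots,m$. The algorithm keeps a table $\theta_k(s,a,i)$, starting from $\theta_0=0$, and a target table $\bar\theta_k$. Define
$$
Q_k(s,a)=\frac1m\sum_{i=1}^m\theta_k(s,a,i),\qquad \bar Q_k(s,a)=\frac1m\sum_{i=1}^m\bar\theta_k(s,a,i),\qquad \pi_k(s)\in\arg\max_a\bar Q_k(s,a),
$$
with ties broken arbitrarily. Given a fresh sample $(r,s')\sim P(\cdot\mid s,a)$, the update is
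$$
\theta_{k+1}(s,a,i)=\theta_k(s,a,i)+\alpha_k(s,a)\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\big\{r+\gamma\bar\theta_k(s',\pi_k(s'),j)<\theta_k(s,a,i)\big\}\Big). \tag{1}
$$
The step sizes, the target table and $\pi_k$ are determined by the history before the sample is drawn. A pair that is not updated has $\alpha_k(s,a)=0$. Thus (1) includes synchronous updates and updates along the trajectories of any behavior policy. The basic algorithm takes $\bar\theta_k=\theta_k$.

**Assumption 1.** There is a constant $A<\infty$ such that, almost surely and for every $(s,a)$, we have $\alpha_k(s,a)\in[0,1]$, $\sum_k\alpha_k(s,a)=\infty$ and $\sum_k\alpha_k(s,a)^2\le A$.

The question is whether, in a fixed MDP and under Assumption 1, the asymptotic errors of $Q_k$ and $\pi_k$ vanish as $m\to\infty$.

## 3 Related Literature

Two lines of work bear on this question.

**Convergence of Distributional RL.** Bellemare et al. (2017) show that distributional value iteration need not converge in distribution when several actions are optimal, although its means converge. Rowland et al. (2018) prove convergence of categorical Q-learning when the optimal policy is unique and the support is wide enough. Their argument uses the fact that the categorical update preserves means. Dabney et al. (2018) prove that the projected quantile operator of a fixed policy is a contraction, and Rowland et al. (2024) prove almost sure convergence of quantile temporal-difference learning. Statistical and finite-sample guarantees for policy evaluation are given by Cheng, Peng and Zhang (2026), Cheng, Li, Peng and Zhang (2026), and arXiv:2612.42101.

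Two other obstacles to control are known. A finite set of quantiles gives a biased mean, which can favor the wrong action (Rowland et al., 2019). This bias disappears as $m$ grows. Also, greedy selection by a risk measure other than the mean need not optimize that measure (Lim and Malik, 2022).

**Oscillation and Timescale Separation.** Optimistic policy iteration can cycle when states are updated at unequal rates (Bertsekas and Tsitsiklis, 1996). Oscillation of linear systems under relay feedback is classical in control theory (Åström, 1995). Separating the timescales of coupled recursions is a standard way to stabilize them (Borkar, 1997). Hu et al. (2022) and Jiang et al. (2025) run quantile recursions faster than the decision that depends on them. Section 5 uses the same ordering, implemented with the frozen targets of Mnih et al. (2015); see Lee and He (2020) for an analysis of such targets in ordinary Q-learning. Our finite-sample schedule uses geometric step decay, an idea from subgradient methods (Goffin, 1977).

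In contrast to the earlier negative examples, ours has a risk-neutral objective and a unique optimal action, and it allows equal step sizes and arbitrarily many quantiles. The unequal rates are created by the quantile update itself.

## 4 The Coupled Form: Single-Timescale Quantile Q-Learning

In this section the target table stays close to the current table.

**Assumption 2.** There is a constant $D$ such that $\|\bar\theta_k-\theta_k\|\le D$ for all $k$, almost surely.

The basic algorithm has $D=0$. Copying the table every $N$ iterations gives $D\le N\sqrt A$, and Polyak averaging with a fixed coefficient $\lambda$ gives $D\le\sqrt A/\lambda$. In both cases, $D$ is small when the step sizes are small.

We now describe the counterexample. Let $p>0$ be small, and put $q=1-p-p^2$, $b_-=(1+q)/p$ and $b_+=p^{-2}$. Let $B$ have the mixture law
$$
q\,\mathrm{Unif}[0,1]+p\,\mathrm{Unif}[-b_-,0]+p^2\,\mathrm{Unif}[0,b_+].
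$$
Then $\mathbb EB=0$ and $\mathbb E|B|=1+q$. The distribution function $F$ of $B$ has slope $f_j$ on the interval $I_j$, where
$$
I_1=(0,1),\ f_1=q+p^4;\qquad I_2=(-b_-,0),\ f_2=\frac{p^2}{1+q};\qquad I_3=(1,b_+),\ f_3=p^4 .
$$
Thus $f_3<f_2<f_1\le1$. Define
$$
w(z)=\mathbf 1\{z>0\}-F(z/\gamma),\qquad g_j=\int_{I_j}w(z)\,dz .
$$
We have $g_1+g_2+g_3=\gamma\mathbb EB=0$, $g_1+g_3=\gamma(1+q)/2$, and $q\gamma/2\le g_1\le q\gamma/2+p^2$. Hence $g_1$ and $g_3$ both tend to $\gamma/2$ as $p\to0$.

For small $\varepsilon>0$, let $d=\varepsilon g_3/20$. The MDP $\mathcal M_1$ has one nonterminal state $s$ and two actions.

- *Quit* pays $0$ and terminates.
- *Play* pays $B+d$ and terminates with probability $1-\varepsilon$. Otherwise it pays $0$ and returns to $s$.

Play is the unique optimal action, with value $(1-\varepsilon)d/(1-\varepsilon\gamma)>0$. Write $\alpha_k=\alpha_k(s,\mathrm{play})$.

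**Theorem 1.** *For every $\gamma\in(0,1)$, one can choose $p$ and $\varepsilon$ so that the following holds in $\mathcal M_1$, with $\nu=\varepsilon^2$. Let $\beta\in(0,1)$ and $m\ge1/\nu$. Suppose that Assumptions 1 and 2 hold with $A\le\beta\nu^3$ and $D\le\nu$. Then, with probability at least $1-\beta$, the sequence $Q_k(s,\mathrm{play})$ does not converge, $\pi_k(s)$ changes infinitely often, and*
$$
\liminf_{K\to\infty}\frac{\sum_{k<K}\alpha_k\mathbf 1\{\pi_k(s)=\mathrm{quit}\}}{\sum_{k<K}\alpha_k}\ge\frac13 .
$$
*If $\alpha_k$ is nonincreasing and $k\alpha_k\to\infty$, the same bound holds for the unweighted fraction of iterations.*

Neither the MDP nor the restriction on the step sizes depends on $m$. For example, the theorem covers $\alpha_k(s,a)=(k+k_0)^{-\omega}$ for any $\omega\in(1/2,1]$ and all large $k_0$.

The mechanism is as follows. Let $u\in\{0,1\}$ indicate that play is greedy. Switching $u$ from $0$ to $1$ lowers the distribution function of the target at $z$ by about $\varepsilon w(z)$. An entry near $z\in I_j$ then moves by $\varepsilon w(z)/f_j$, at rate $f_j$. The entries have density $f_j$ on $I_j$, so those in $I_j$ eventually change the average by $\varepsilon g_j$. These three changes sum to zero, but they arrive at different times.

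To express this, measure time by $f_2\sum_k\alpha_k$, and set $\kappa=g_1/g_3$, $\Lambda=f_1/f_2$ and $\mu=f_3/f_2$. The proof shows that the estimated advantage of play is close to $\varepsilon g_3\,h$, where
$$
\dot x_1=\Lambda(u-x_1),\quad \dot x_2=u-x_2,\quad \dot x_3=\mu\big(u+\tfrac1{20}-x_3\big),\quad h=\kappa x_1-(1+\kappa)x_2+x_3 . \tag{2}
$$
If $u$ were held at either value, $h$ would tend to $1/20$, and play would be correctly preferred. In the algorithm, however, $u$ follows the sign of $h$. The fast variable $x_1$ reinforces each switch, and $x_2$ later reverses it. Play is never greedy for long enough to let the slow variable $x_3$, which represents the right tail, catch up.

The action gap in $\mathcal M_1$ is small, but the oscillation has a large effect on preceding states. Let $\mathcal M_3$ consist of $\mathcal M_1$ and two more states $s_+$ and $s_-$. In $s_\pm$, the action *enter* pays $0$ and leads to $s$, and the action *exit* pays $\pm\gamma/6$ and terminates. Every reward in $\mathcal M_3$ satisfies $\mathbb E|r|\le2$.

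**Theorem 2.** *For every $\gamma\in(0,1)$, one can choose $p$ and $\varepsilon$ so that the following holds in $\mathcal M_3$. Under the conditions of Theorem 1, suppose that all pairs use the same step sizes. Then, with probability at least $1-\beta$,*
$$
\limsup_{k\to\infty}\|Q_k-Q^*\|\ge\frac\gamma5,\qquad \limsup_{k\to\infty}\|V^*-V^{\pi_k}\|\ge\frac\gamma7 .
$$

**Remark 1.** Multiplying the rewards and the step sizes by a common factor multiplies all iterates by that factor. The examples can therefore be normalized to have rewards in $[-1,1]$. The errors in Theorem 2 are then of order $\gamma p^2$, which is still independent of $m$. We have not optimized $p$ or $\varepsilon$.

## 5 The Frozen-Target Form: Two-Timescale Quantile Q-Learning

We now keep the update (1), but let the quantiles settle before they affect the target.

**Assumption 3.** Rewards lie in $[-1,1]$. There are finite stopping times $0=k_0<k_1<\cdots$ such that $\bar\theta_k=\theta_{k_n}$ and $\pi_k=\pi_{k_n}$ throughout the $n$-th epoch $k_n\le k<k_{n+1}$.

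The relevant length of an epoch is its accumulated step size,
$$
T_n=\min_{s,a}\sum_{k_n\le k<k_{n+1}}\alpha_k(s,a).
$$
We first give the asymptotic guarantee.

**Theorem 3.** *If Assumptions 1 and 3 hold and $\liminf_nT_n\ge T$ almost surely for some $T\in(0,\infty]$, then, almost surely,*
$$
\limsup_{k\to\infty}\|\bar Q_k-Q^*\|\le\frac{2}{m(1-\gamma)^2}+\frac{16}{T(1-\gamma)^3}.
$$
*If the right-hand side is less than half the smallest positive value of $V^*(s)-Q^*(s,a)$, then $\pi_k$ is optimal for all large $k$.*

Theorems 1 and 3 can be applied to the same MDP and the same step sizes. A fixed refresh period gives $T_n\to0$, and the algorithm can cycle. Periods with $T_n\to\infty$ give an optimal policy once $m$ is large enough.

Next we specify a synchronous schedule for a target accuracy $\xi\in(0,1)$ and a failure probability $\beta\in(0,1)$. Let $N_{\mathrm{sa}}$ be the number of state–action pairs, and put
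$$
M=\frac2{1-\gamma},\qquad \delta=\frac{\xi(1-\gamma)^2}{24},\qquad L=2\ln\frac{N_{\mathrm{sa}}}{\beta\delta}.
$$
Each epoch has $J=\lceil\log_2(1/\delta)\rceil$ stages of $\ell=\lceil6L/\delta^2\rceil$ iterations. Stage $j=0,\dots,J-1$ uses the step size $2^{-j}M\delta/(2L)$.

**Theorem 4.** *Under Assumption 3 and this schedule, after $n=\big\lceil\frac1{1-\gamma}\ln\frac2{\xi(1-\gamma)}\big\rceil$ epochs we have, with probability at least $1-\beta$,*
$$
\|Q_{k_n}-Q^*\|\le\xi+\frac2{m(1-\gamma)^2}.
$$
*The number of samples per pair is $nJ\ell=\tilde O\big((1-\gamma)^{-5}\xi^{-2}\big)$ and does not depend on $m$.*

**Remark 2.** Theorems 3 and 4 allow rewards with atoms, non-unique quantiles and tied optimal actions. The exponent of $\xi$ in Theorem 4 is the minimax one. The exponent of $1/(1-\gamma)$ exceeds the minimax value of three (Azar et al., 2013).

## 6 Conclusions

The convergence of quantile temporal-difference learning does not extend to control. Even in a tabular problem with a unique optimal action, quantile Q-learning can oscillate with an error that more quantiles do not reduce. The cause is that quantiles relax at density-dependent rates. Freezing the target for long enough in step-size time removes the problem. Our results concern the unsmoothed quantile loss, and the counterexample assumes small step sizes. We do not address how often such cycles occur with neural networks.

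## Appendix A. Proofs of Theorems

### A.1 Auxiliary Results

The first lemma describes system (2) when $u$ follows the sign of $h$ up to a small tolerance.

**Lemma 1.** *There is an absolute constant $p_0>0$ with the following property. Suppose that $\mu,\Lambda>0$, that $|\kappa-1|$, $\mu$ and $1/\Lambda$ are at most $p_0$, and that $\Lambda e^{-\Lambda/5}\le\mu/50$. Then there is $\eta>0$, depending only on $\kappa,\Lambda,\mu$, for which the following holds. Let $u:[0,\infty)\to\{0,1\}$ be measurable, and let $x$ solve (2) with $x_1(0),x_2(0)\in[0,1]$ and $x_3(0)\le-2$. Suppose that*
$$
u=1\ \text{ whenever } h\ge\eta,\qquad u=0\ \text{ whenever } h\le-\eta. \tag{3}
$$

*(a) Time splits into infinitely many alternating off-phases ($u=0$) and on-phases ($u=1$). Each has length at least $1/5$, and consecutive phases are separated by transitions of length at most $\mu^2$. We have $h\le0$ in off-phases, and $h$ reaches $1/4$ in every on-phase.*

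*(b) After the first off-phase, $-1/100\le x_3\le7/10$.*

**Proof.** We take $p_0$ small, and then $\eta$ small given $\kappa,\Lambda,\mu$. Note that $x_1,x_2\in[0,1]$ at all times. The coefficient of $u$ in $\dot h$ is $\kappa\Lambda-1-\kappa+\mu>0$, so $v_0\le\dot h\le v_1$ almost everywhere, where
$$
\begin{aligned}
v_0&=-\kappa\Lambda x_1+(1+\kappa)x_2+\mu(\tfrac1{20}-x_3),\\
v_1&=\kappa\Lambda(1-x_1)-(1+\kappa)(1-x_2)+\mu(\tfrac{21}{20}-x_3).
\end{aligned}
$$
While $|x_3|\le1$, the functions $x,v_0,v_1$ are Lipschitz in time with constants independent of $\eta$.

Call a time a *launch* if $h=-\eta$, $x_1\le e^{-\Lambda/5}$ and $x_3\le\frac7{10}-3\mu$ at that time. Initially $h<-\eta$, so $u=0$ until $h$ first reaches $-\eta$. This must happen, since otherwise $h\to1/20$. It takes longer than $1/5$, since $x_3\le-3/2$ on $[0,1/5]$. At that moment $x_3\le1/20$, so it is a launch. It also satisfies $x_3\ge-\eta-\kappa x_1\ge-1/100$. This lower bound persists, because $\dot x_3>0$ whenever $x_3<1/20$.

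It remains to follow one cycle from a launch $t_0$ and show that it ends in another launch.

**Upward transition.** At $t_0$ we have $(1+\kappa)x_2=\kappa x_1+x_3+\eta\ge\max\{x_3,0\}\ge\mu x_3$. Hence
$$
v_0\ge\mu/20-\kappa\Lambda e^{-\Lambda/5}\ge\mu/40 .
$$
The bound $v_0\ge\mu/80$ persists for a time independent of $\eta$. So, whatever $u$ does, $h$ increases strictly and crosses $\eta$ at a time $t_1\le t_0+160\eta/\mu$.

**On-phase.** Let $t_2$ be the next time at which $h=\eta$. Until then $u=1$, and solving (2) gives
$$
h(t_1+t)-\eta\ge\psi(t):=\tfrac12(1-e^{-\Lambda t})-2.1\,t .
$$
The concave function $\psi$ is positive on $(0,1/5]$, and $\psi(1/10)\ge1/4$. Thus $t_2-t_1>1/5$.

Since $\dot x_3\le1.1\mu$, we have $x_3\le7/10$ up to time $t_1+2$. If the phase lasted that long, we would have $x_2\ge1-e^{-2}>0.86$, and so $h\le\kappa-0.86(1+\kappa)+0.7<0$. Therefore $t_2-t_1<2$.

**Downward transition and off-phase.** At $t_2$ we have $1-x_1\le e^{-\Lambda/5}$ and $(1+\kappa)(1-x_2)\ge1-x_3\ge0.3$. Hence $v_1\le-1/4$. As before, $h$ decreases strictly and crosses $-\eta$ at a time $t_3\le t_2+16\eta$.

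Let $t_4$ be the next time at which $h=-\eta$. Until then $u=0$ and $h(t_3+t)+\eta\le-\psi(t)$. Thus $t_4-t_3>1/5$ and $x_1(t_4)\le e^{-\Lambda/5}$. The time $t_4$ is finite, since otherwise $h\to1/20$.

**The slow variable.** On $[t_0,t_3]$, the variable $x_3$ rises by at most $3\mu$. On $[t_3,t_4]$ it moves toward $1/20$. So $x_3\le7/10$ throughout the cycle, and $t_4$ is a launch if $x_3(t_0)\le\frac7{10}-6\mu$.

Suppose instead that $x_3(t_0)>\frac7{10}-6\mu$. The off-phase is then shorter than $2$, since otherwise $x_2\le e^{-2}$ would make $h$ positive. Hence $x_3=0.7+O(\mu)$ on the whole cycle. Let $o(1)$ denote terms that vanish as $p_0\to0$, with $\eta$ chosen small accordingly. The definition of $h$ gives $x_2=0.35+o(1)$ at $t_1$ and $t_4$, and $x_2=0.85+o(1)$ at $t_2$ and $t_3$. From $\dot x_2=u-x_2$ we obtain
$$
t_2-t_1=\ln\tfrac{13}3+o(1),\qquad t_4-t_3=\ln\tfrac{17}7+o(1).
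$$
Consequently,
$$
\frac{x_3(t_4)-x_3(t_0)}{\mu}=0.35\ln\tfrac{13}3-0.65\ln\tfrac{17}7+o(1)<-0.06+o(1)<0 .
$$
So $t_4$ is again a launch, and induction completes the proof. ∎

The second lemma concerns a frozen target. Suppose that Assumption 3 holds and that all step sizes are at most one. Then all entries stay in $[-M,M]$, where $M=2/(1-\gamma)$. Indeed, by induction all sampled targets lie in $[-M+1,M-1]$. An entry outside that interval moves toward it, and no entry moves by more than one.

Fix an epoch $n$ and a pair $(s,a)$. Conditionally on the history at time $k_n$, let $z(\cdot)$ be the quantile function of $r+\gamma\theta_{k_n}(s',\pi_{k_n}(s'),j)$, where $j$ is uniform on $\{1,\dots,m\}$. Set $z(\tau)=-M$ for $\tau\le0$ and $z(\tau)=M$ for $\tau>1$. Because $\pi_{k_n}$ is greedy,
$$
\int_0^1z(\tau)\,d\tau=(\mathcal TQ_{k_n})(s,a).
$$
Write $\theta_{k,i}=\theta_k(s,a,i)$. Let $\zeta_{k,i}$ be the term in parentheses in (1) minus its conditional mean.

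**Lemma 2.** *Let $\delta>0$.*

*(a) For $k_n\le k'<k''\le k_{n+1}$, the quantity $\Delta_k=\theta_{k,i}-z(\tau_i+\delta)$ satisfies*
$$
\Delta_{k''}\le\max\Big\{\Delta_{k'}+\sum_{k'\le k<k''}\alpha_k(\zeta_{k,i}-\delta),\ \max_{k'\le l<k''}\Big[\alpha_l+\sum_{l<k<k''}\alpha_k(\zeta_{k,i}-\delta)\Big]\Big\},
$$
*where $\alpha_k=\alpha_k(s,a)$. The same holds for $\Delta_k=z(\tau_i-\delta)-\theta_{k,i}$, with $-\zeta_{k,i}$ in place of $\zeta_{k,i}$.*

*(b) If $z(\tau_i-\delta)-\rho_i\le\theta_{k_{n+1},i}\le z(\tau_i+\delta)+\rho_i$ for all $i$, then*
$$
\big|Q_{k_{n+1}}(s,a)-(\mathcal TQ_{k_n})(s,a)\big|\le2M\delta+\frac Mm+\frac1m\sum_i\rho_i .
$$

**Proof.** (a) If $\Delta_k>0$, the target falls strictly below $\theta_{k,i}$ with probability at least $\tau_i+\delta$. Hence $\Delta_{k+1}\le\Delta_k+\alpha_k(\zeta_{k,i}-\delta)$. If $\Delta_k>0$ for all $k\in[k',k'')$, summing gives the first term. Otherwise, let $l$ be the last such index with $\Delta_l\le0$. Then $\Delta_{l+1}\le\alpha_l$, and summing from $l+1$ gives the second term. The lower side is symmetric.

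(b) Put $c=\delta+1/(2m)$. Since $z$ is nondecreasing,
$$
\frac1m\sum_iz(\tau_i+\delta)\le\int_0^1z(\tau+c)\,d\tau\le\int_0^1z(\tau)\,d\tau+2Mc .
$$
The lower bound follows in the same way. ∎

### A.2 Proof of Theorem 1

As $p\to0$, we have $\kappa\to1$, $\Lambda\sim2p^{-2}$ and $\mu\sim2p^2$. Fix a small $p$ for which Lemma 1 applies, and let $\eta$ be the tolerance it provides. We will choose a small $\delta>0$, and then $\varepsilon\le\delta$ small given $\delta$. Constants in $O(\cdot)$ depend only on $\gamma$ and $p$. Note that $1/m$, $D$ and all step sizes are at most $\nu=\varepsilon^2$.

Put $t_k=\sum_{l<k}\alpha_l$ and $u_k=\mathbf 1\{\pi_k(s)=\mathrm{play}\}$, and let $u(t)=u_k$ on $[t_k,t_{k+1})$. Define
$$
z_i=F^{-1}(\tau_i),\qquad X_{k,i}=\theta_k(s,\mathrm{play},i)-d,\qquad H_k(z)=\frac1m\sum_j\mathbf 1\{\gamma\bar\theta_k(s,\pi_k(s),j)<z\}.
$$

**Boundedness.** The entries of quit stay in $[-\nu,\nu]$, since positive entries move down and the others move up. Hence
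$$
H_k(z)=\mathbf 1\{z>0\}\qquad\text{if } u_k=0 \text{ and } |z|>2\nu. \tag{4}
$$
Also $X_{k,i}\in[-b_--\nu,\,b_++\nu]$ for all $k$. To see this, suppose that it holds at time $k$. Since $\gamma<1$ and $\varepsilon$ is small, every sampled target minus $d$ lies in $[-b_-,b_+]$. An entry outside that interval therefore moves toward it, and no entry moves by more than $\nu$.

**Removal of the noise.** The update can be written as
$$
X_{k+1,i}=X_{k,i}+\alpha_k\big[\tau_i-(1-\varepsilon)F(X_{k,i})-\varepsilon H_k(X_{k,i}+d)\big]+N_{k+1,i}-N_{k,i},
$$
where $N_{\cdot,i}$ is a martingale with $N_{0,i}=0$ and $\mathbb EN_{k,i}^2\le A$. Call $i$ *good* if $\sup_k|N_{k,i}|\le\nu$. By Doob's inequality, each $i$ fails to be good with probability at most $A/\nu^2\le\beta\nu$. By Markov's inequality, with probability at least $1-\beta$, at most $\nu m$ indices are not good. The rest of the proof is deterministic on this event.

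Let $\tilde F$ agree with $F$ on $[-b_-,b_+]$, and extend it linearly with slope $f_2$ on the left and $f_3$ on the right. Its only breakpoints are $0$ and $1$. For good $i$, the sequence $Y_{k,i}=X_{k,i}-N_{k,i}$ satisfies
$$
Y_{k+1,i}=Y_{k,i}+\alpha_k\big[\tau_i-\tilde F(Y_{k,i})+\varepsilon R_{k,i}+O(\varepsilon^2)\big], \tag{5}
$$
where $R_{k,i}=F(X_{k,i})-H_k(X_{k,i}+d)\in[-1,1]$.

**The initial transient.** The map $y\mapsto y+\alpha_k(\tau_i-\tilde F(y))$ is increasing, fixes $z_i$, and has Lipschitz constant $1-\alpha_kf_3$. By (5), $Y_{k,i}$ stays within $O(\varepsilon)$ of the iterates of these maps started at $0$. Thus, for good $i$,
$$
|X_{k,i}-z_i|=O(e^{-f_3t_k}+\varepsilon). \tag{6}
$$
If $z_i>1$, the iterates started at $0$ lie below those started at $1$, and the latter equal $z_i-(z_i-1)\prod_{l<k}(1-\alpha_lf_3)$. The product is at least $e^{-f_3t_k-A}$. So, for good $i$ with $z_i>1$,
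$$
Y_{k,i}-z_i\le-\tfrac9{10}(z_i-1)e^{-f_3t_k}+O(\varepsilon). \tag{7}
$$
The empirical distribution function of $z_1,\dots,z_m$ is within $1/(2m)$ of the Lipschitz function $F$. Together with (6), this gives
$$
\sup_z|H_k(z)-F(z/\gamma)|=O(e^{-f_3t_k}+\varepsilon)\qquad\text{if } u_k=1. \tag{8}
$$

**Linear dynamics.** Call $i$ *regular* if it is good and $z_i$ is at distance at least $\delta$ from both $0$ and $1$. All but a fraction $O(\delta)$ of the indices are regular. By (6), there is an index $k^\circ$ from which on $|X_{k,i}-z_i|\le\delta/2$ for all good $i$ and the right-hand side of (8) is $O(\delta)$. The time $t^\circ=t_{k^\circ}$ can be bounded in terms of $\gamma,p,\delta$ alone.

Let $k\ge k^\circ$, and let $i$ be regular with $z_i\in I_j$. Then $\tau_i-\tilde F(Y_{k,i})=-f_j(Y_{k,i}-z_i)$. Moreover, (4) and (8) give
$$
R_{k,i}=F(z_i)-\mathbf 1\{z_i>0\}+u_kw(z_i)+O(\delta).
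$$
Define
$$
Z_{j,k}=\frac1m\sum_{i\text{ regular},\ z_i\in I_j}(Y_{k,i}-z_i),\qquad c_j=\int_{I_j}\big(F(z)-\mathbf 1\{z>0\}\big)\,dz .
$$
Note that $c_1+c_2+c_3=-\mathbb EB=0$. For a bounded monotone function $\varphi$ on $I_j$, we have $\frac1m\sum_{z_i\in I_j}\varphi(z_i)=f_j\int_{I_j}\varphi+O(1/m)$. Averaging (5) therefore yields
$$
Z_{j,k+1}=(1-\alpha_kf_j)Z_{j,k}+\varepsilon\alpha_k\big[f_j(c_j+g_ju_k)+O(\delta)\big].
$$

Let $y_j$ solve $\dot y_j=f_j(u-y_j)$ with $y_j(t^\circ)=0$. Then
$$
y_j(t_{k+1})=(1-\alpha_kf_j)y_j(t_k)+\alpha_kf_ju_k+O(\alpha_k^2).
$$
So the difference $Z_{j,k}-\varepsilon(c_j+g_jy_j(t_k))$ is multiplied by $1-\alpha_kf_j$ at each step, up to an error $\alpha_kO(\varepsilon\delta)$. Writing $E_j=Z_{j,k^\circ}-\varepsilon c_j$, we obtain for all $k\ge k^\circ$ that
$$
Z_{j,k}=\varepsilon\big(c_j+g_jy_j(t_k)\big)+E_je^{-f_j(t_k-t^\circ)}+O(\varepsilon\delta). \tag{9}
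$$
Now $f_3\int_{I_3}(z-1)\,dz=(1-p^2)^2/2$. Hence (6) and (7) give, for small $\delta$ and then small $\varepsilon$,
$$
E_3\le-\tfrac14e^{-f_3t^\circ},\qquad |E_3|=O(e^{-f_3t^\circ}). \tag{10}
$$

**Reduction to Lemma 1.** Let $t^*$ be the first $t_k$ with $e^{-f_3t_k}\le16\varepsilon g_3$. For small $\varepsilon$, we have $t^*>t^\circ$ and $e^{-f_3t^*}\ge15\varepsilon g_3$. For $t\ge t^*$, set
$$
x_1=y_1,\qquad x_2=y_2,\qquad x_3=\frac1{20}+y_3+\frac{E_3}{\varepsilon g_3}e^{-f_3(t-t^\circ)} .
$$
These functions solve (2) in the time variable $f_2(t-t^*)$. By (10), $x_3=O(1)$ and $x_3(t^*)\le\frac{21}{20}-\frac{15}4<-2$.

For $t_k\ge t^*$, write
$$
Q_k(s,\mathrm{play})=d+\frac1m\sum_iz_i+\frac1m\sum_i(X_{k,i}-z_i).
$$
The first sum is $\mathbb EB+O(1/m)=O(\varepsilon^2)$. The second sum has three parts.

- Indices that are not good contribute $O(\nu)$.
- Good indices that are not regular contribute $O(\varepsilon\delta)$, by (6).
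- Regular indices contribute $\sum_jZ_{j,k}+O(\nu)$.

For $j=1,2$, the term of (9) containing $E_j$ is at most $\varepsilon^{f_j/f_3}$ times a constant depending on $\gamma,p,\delta$. Since $f_j>f_3$, it is at most $\varepsilon\delta$ for small $\varepsilon$. Using $g_2=-g_1-g_3$ and $d=\varepsilon g_3/20$, we conclude that
$$
Q_k(s,\mathrm{play})=\varepsilon g_3\,h(t)+O(\varepsilon\delta)\qquad\text{for } t\in[t_k,t_{k+1}],\ t_k\ge t^*. \tag{11}
$$
The difference $\bar Q_k(s,\mathrm{play})-\bar Q_k(s,\mathrm{quit})$ is within $3\nu$ of the left-hand side. Choose $\delta$ so that the total error is less than $\varepsilon g_3\min\{\eta,1/20\}$. Then (3) holds, and Lemma 1 applies.

**Conclusion.** By Lemma 1(a) and (11), the greedy action changes infinitely often and $Q_k(s,\mathrm{play})$ does not converge. After the first off-phase, integrate $\dot x_3=f_3(u+\frac1{20}-x_3)$ and apply Lemma 1(b). For all large $l$ and all $K\ge l$, this gives
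$$
\sum_{k=l}^{K}\alpha_k(u_k-0.65)\le1/f_3 . \tag{12}
$$
Since $\sum_k\alpha_k=\infty$, the weighted fraction of quit has limit inferior at least $0.35$. If $\alpha_k$ is nonincreasing, summation by parts in (12) gives $\sum_{k=l}^K(u_k-0.65)\le1/(f_3\alpha_K)$. This is $o(K)$ when $K\alpha_K\to\infty$, which proves the last claim. ∎

### A.3 Proof of Theorem 2

The new states do not affect the updates at $s$, so we keep the notation and the event of Section A.2. The two enter actions have identical entries $W_{k,i}$, which satisfy
$$
W_{k+1,i}=W_{k,i}+\alpha_k\big(\tau_i-H_k(W_{k,i})\big).
$$
Let $\bar W_k$ be their average. For $t_k\ge t^*$, the error in (8) is $O(\varepsilon)$. Rounding the endpoints of phases to the times $t_k$ changes the estimates below by $O(\nu)$.

Call $i$ *central* if $2p\le\tau_i\le1-2p$. Since $F(0)=p$ and $F(1)\ge1-p$, a central index has $z_i=(\tau_i-p)/f_1\in(0,1)$. By (4) and (8), for either value of $u_k$, its drift is at least $p/2$ below $-2\nu$ and at most $-p/2$ above $\gamma$. So all central entries eventually remain in $[-3\nu,\gamma+\nu]$.

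Consider a later off-phase. It lasts at least $1/(5f_2)\ge1/(5p^2)$ in the time $t$. During it, central entries move toward $[-2\nu,2\nu]$ at speed at least $2p$. They are therefore $O(\nu)$ at its end. The following transition lasts at most $\mu^2/f_2\le1$. In the next on-phase, the drift of a central entry is
$$
\tau_i-F(W_{k,i}/\gamma)+O(\varepsilon)=-\frac{f_1}\gamma(W_{k,i}-\gamma z_i)+O(\varepsilon).
$$
The on-phase is longer than $p^{-1/2}$. After that much time in it, each central entry is within $2\exp(-p^{-1/2}/2)+O(\varepsilon)$ of $\gamma z_i$.

The other entries form a fraction at most $4p+2/m$, and each has moved by at most $p^{-1/2}+2$ since the off-phase ended. Also $\int_{2p}^{1-2p}F^{-1}(\tau)\,d\tau\to1/2$ as $p\to0$. Choosing $p$ and then $\varepsilon$ small enough, we find that $\bar W_k$ rises by at least $0.45\gamma$ in every late cycle. Hence
$$
\limsup_k\bar W_k-\liminf_k\bar W_k\ge0.45\gamma ,
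$$
which proves the first claim.

Each entry of an exit action converges to its deterministic reward, because $\sum_k\alpha_k=\infty$ and $\alpha_k\to0$. If $\limsup_k\bar W_k\ge0.225\gamma$, then enter is greedy at $s_+$ infinitely often, with a loss of $\gamma/6-O(\varepsilon)\ge\gamma/7$. Otherwise $\liminf_k\bar W_k\le-0.225\gamma$. Then exit is greedy at $s_-$ infinitely often, with a loss of at least $\gamma/6$. ∎

### A.4 Proof of Theorem 3

Each martingale $\sum_k\alpha_k(s,a)\zeta_{k,i}$ is bounded in $L^2$, so it converges almost surely. Let $\rho^{(n)}$ be the largest step size in epoch $n$ plus the largest absolute increment of any of these martingales over a subinterval of that epoch. Then $\rho^{(n)}\to0$ almost surely.

Lemma 2 holds pathwise for every $\delta>0$. Apply part (a) to the whole epoch with $\delta=2M/T_n$. Since $\Delta_{k_n}\le2M$, both terms of the maximum are at most $\rho^{(n)}$. Part (b) and the contraction property of $\mathcal T$ give
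$$
\|Q_{k_{n+1}}-Q^*\|\le\gamma\|Q_{k_n}-Q^*\|+\frac{4M^2}{T_n}+\frac Mm+\rho^{(n)}.
$$
The iterates are bounded, so taking the limit superior and substituting $M=2/(1-\gamma)$ proves the bound. Finally, any action that is greedy for $\bar Q_k$ satisfies $V^*(s)-Q^*(s,a)\le2\|\bar Q_k-Q^*\|$, which gives the last claim. ∎

### A.5 Proof of Theorem 4

All step sizes in the schedule are at most one. Fix an epoch, a pair $(s,a)$ and an index $i$. Conditionally on the past, each $\zeta_{k,i}$ lies in an interval of length one. By the Azuma–Hoeffding inequality, a sum of $l$ consecutive terms exceeds $\delta l/2+L/\delta$ in absolute value with probability at most $2e^{-4L}$. Call $i$ *good* if no final segment of any stage of the epoch violates this bound. An index fails to be good with probability at most $2J\ell e^{-4L}$.

Let $R_j=2^{1-j}M$, so that stage $j$ has step size $\alpha=R_j\delta/(4L)$. Suppose that $i$ is good and that $\Delta_k\le R_j$ at the start of stage $j$. This is true for $j=0$. By Lemma 2(a), at the end of the stage,
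$$
\Delta_k\le\max\Big\{R_j-\frac{\alpha\delta\ell}2+\frac{\alpha L}\delta,\ \ \alpha+\frac{\alpha L}\delta\Big\}\le\frac{R_j}2 .
$$
This applies to both definitions of $\Delta_k$. So Lemma 2(b) holds with $\rho_i=R_J\le2M\delta$ for good indices and with $\rho_i=2M$ for the others.

We have $n,J\le1/\delta$ and $\ell\le7L/\delta^2$. By Markov's inequality and a union bound, the probability that some pair in some epoch has more than $\delta m$ indices that are not good is at most
$$
\frac{2N_{\mathrm{sa}}\,nJ\ell\,e^{-4L}}\delta\le\frac{14N_{\mathrm{sa}}Le^{-4L}}{\delta^5}\le14\delta\beta\le\beta .
$$
Outside this event, every epoch applies $\mathcal T$ with an error of at most $6M\delta+M/m$. Since $\|Q_0-Q^*\|\le1/(1-\gamma)$,
$$
\|Q_{k_n}-Q^*\|\le\frac{\gamma^n}{1-\gamma}+\frac{12\delta}{(1-\gamma)^2}+\frac2{m(1-\gamma)^2}\le\xi+\frac2{m(1-\gamma)^2}.\qquad∎
$$
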